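# Label noise is an exact penalty only for quadratic variance functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pillaud-Vivien, Reygner and Flammarion showed that label noise gradient flow on the model $\beta=\theta^2$ implicitly solves a Lasso, and asked whether such an equivalence holds for other architectures. We answer this question for all smooth reparametrisations of a linear model in dimension $d\ge3$ whose tangent kernel is a function of the predictor. Label noise acts exactly as a penalty if and only if this kernel is a quadratic variance function, in the sense of exponential families. For ordinary gradient descent, with any number of parameters, only diagonal networks built from six activations remain. Matrix factorisation and deep diagonal networks are excluded. For the exact architectures we prove global convergence at every noise level. A non-Euclidean one recovers low-rank matrices from any initialisation.

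**Keywords:** Label noise, Implicit regularisation, Mirror flow, Variance functions.

## 1 Introduction

A common way to explain a training algorithm is to exhibit a penalty that it minimises implicitly. For gradient descent with noise added to the labels, the accepted candidate is the *sharpness*, the squared norm of the Jacobian of the model (Blanc et al., 2020; Damian et al., 2021; Li, Wang and Arora, 2022). This description has led to recovery guarantees, most recently for matrix sensing (Stéphanovitch and Stromme, 2026). It is, however, a leading-order description for vanishing step size.

One model is known to behave better. For $\beta=\theta^2$, Pillaud-Vivien, Reygner and Flammarion (2022) showed that the label noise flow is, without approximation, a noisy mirror flow on a weighted Lasso objective. The noise level plays the role of the regularisation parameter. Their paper ends by asking whether the same can be done for other architectures. One would hope, for instance, for a nuclear norm program from matrix factorisation. We therefore study the following question.

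<p align="center"><em>For which architectures does label noise exactly solve a penalised least-squares problem?</em></p>

### 1.1 Main contribution and paper organisation

Section 2 introduces the model and defines exactness. Section 3 states the results, which can be summarised as follows.

**Theorem (Informal).** *Label noise acts exactly as a penalty if and only if the architecture induces a mirror flow whose inverse Hessian is a polynomial of degree at most two. For ordinary gradient descent, the predictor then evolves as that of a diagonal network with activations among*
$$\theta,\qquad \theta^2,\qquad \sinh^2\theta,\qquad \sin^2\theta,\qquad e^\theta,\qquad \sinh\theta .$$

Necessity is the hard direction: the penalty is unknown, and every architecture looks exact at first order in the noise. Section 4 explains the argument. Complete proofs are in the appendices.

### 1.2 Additional related work

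Without noise, reparametrised gradient flows have been related to mirror flows by Amid and Warmuth (2020). Li, Wang, Lee and Arora (2022) identified the role of commuting gradient fields. We do not assume commutation: we derive it from the long-run mean alone.

Razin and Cohen (2020) and Vardi and Shamir (2021) rule out implicit regularisers for particular noiseless models. Varre et al. (2024) prove that label noise contracts a determinant in linear networks, without identifying an objective.

Quadratic variance functions were classified in dimension one by Morris (1982), and our six activations correspond to his six families. Multivariate families were described by Casalis (1996). We use no multivariate classification.

Several of our tools are classical. Stationary means of SGD were expanded in the step size by Dieuleveut et al. (2020), and the resonances we exploit are those of Poincaré's normal forms. Time averaging is used for stochastic replicator equations by Hofbauer and Imhof (2009), and for diagonal networks by Berthier (2025). Bregman estimates for noisy mirror flows appear in Mertikopoulos and Staudigl (2018).

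### 1.3 Notations

We write $V'[w]$ and $V''[w,w']$ for directional derivatives of a matrix-valued map $V$, and $z^\alpha$ for the monomial with multi-index $\alpha$. The Euclidean and Frobenius norms are written $\|\cdot\|$, and the nuclear norm $\|\cdot\|_*$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Setup and preliminaries

### 2.1 Reparametrised least squares

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, let $y\in\mathbb R^n$, and set $L(\beta)=\frac12\|X\beta-y\|^2$. An *architecture* is a smooth map $\beta=g(\theta)$ from a Riemannian manifold $\Theta$ onto a connected open set $\Omega\subset\mathbb R^d$. It is *Euclidean* if $\Theta$ is an open subset of some $\mathbb R^D$. Other metrics model preconditioned descent.

**Assumption 1 (Closed kernel).** There is a smooth map $V$ from $\Omega$ to the positive definite matrices such that $\langle\nabla g_j(\theta),\nabla g_k(\theta)\rangle=V_{jk}(g(\theta))$.

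This assumption, also made by Amid and Warmuth, gives the predictor an autonomous dynamics. It holds for every diffeomorphism $g$, including the deep diagonal network $\theta^p$ on the positive orthant. It also holds for $M=UU^\top$ with $U$ of full row rank, where $V(M)A=2(AM+MA)$.

### 2.2 Label noise stochastic gradient flow

Let $f_i=\langle x_i,g\rangle$. Label noise gradient descent follows, for time $\gamma$, the geodesic with velocity $-\sum_i(f_i-y_i-\xi_i)\nabla f_i$. The $\xi_i$ are fresh independent centred variables of variance $\delta/\gamma$. The continuous model is the diffusion with generator
$$\varphi\mapsto-\langle\nabla(L\circ g),\nabla\varphi\rangle+\frac\delta2\sum_i\nabla^2\varphi(\nabla f_i,\nabla f_i).$$
In the Euclidean case this is the Itô equation $d\theta=-\nabla(L\circ g)\,dt+\sqrt\delta\sum_i\nabla f_i\,dB_i$. For $g=\theta^2$ it is the model of Pillaud-Vivien et al., up to factors of two.

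We have $\nabla^2\varphi(\nabla f,\nabla f)=\langle\nabla f,\nabla\langle\nabla f,\nabla\varphi\rangle\rangle-\frac12\langle\nabla\|\nabla f\|^2,\nabla\varphi\rangle$. Hence the predictor solves the Stratonovich equation
$$d\beta=-V(\beta)\nabla F(\beta)\,dt+\sqrt\delta\,V(\beta)X^\top\circ dB,\tag{1}$$
where
$$F=L+\frac\delta4S,\qquad S(\beta)=\operatorname{tr}\big(XV(\beta)X^\top\big).$$
The function $S$ is the sharpness. From now on we study (1), whose generator we denote by $\mathcal L$.

### 2.3 Exact equivalence with a penalty

For a general architecture the flow may eventually leave $\Omega$, so we define its long-run mean locally. Let $X$ have rank $d$, and suppose that the least-squares solution $\hat\beta$ lies in the interior of a closed ball $\mathcal B\subset\Omega$. Start the flow at $\hat\beta$, let $\tau$ be its exit time from $\mathcal B$, and set
$$\pi(\varphi)=\frac{\mathbb E\int_0^\tau\varphi(\beta(t))\,dt}{\mathbb E\tau},\qquad m=\int\beta\,\pi(d\beta).$$

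**Lemma 1.** *As $\delta\to0$, uniformly for $\hat\beta$ in compact subsets of the interior of $\mathcal B$, we have $\mathbb E\tau\ge e^{c/\delta}$. Moreover, for every $k$ and every smooth $\varphi$,*
$$\pi(\|\beta-\hat\beta\|^k)=O(\delta^{k/2}),\qquad \pi(\mathcal L\varphi)=O(e^{-c/\delta}).$$

So $m$ is the mean predictor over an exponentially long time.

**Definition.** The architecture is *exact* if for every $X$ of rank $d$ there is $R_X\in C^1(\Omega)$ such that, for every ball $\mathcal B$ and with the same uniformity,
$$\nabla L(m)+\delta\nabla R_X(m)=o(\delta^3).\tag{2}$$

The penalty may depend on the inputs in any way. As in the Lasso, it does not depend on the labels, and its strength is the noise level.

### 2.4 Mirror structure and variance functions

The Lie bracket of the vector fields $Vw$ and $Vu$ is
$$T(w,u)=V'[Vw]u-V'[Vu]w.$$
We call $V$ *commuting* if $T\equiv0$. By the Poincaré lemma, this holds if and only if locally $V^{-1}=\nabla^2\psi$ for some $\psi$. The variable $u=\nabla\psi(\beta)$ then solves
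$$du=-\nabla F(\beta)\,dt+\sqrt\delta\,X^\top dB.\tag{3}$$
The Legendre transform $\kappa$ of $\psi$ satisfies $\nabla^2\kappa=V(\nabla\kappa)$, which is the equation defining the variance function of an exponential family. We call $V$ a *quadratic variance function* if it is commuting and its entries are polynomials of degree at most two. No underlying probability measure is required.

## 3 Main results

### 3.1 The exact architectures

**Theorem 2.** *Let Assumption 1 hold and let $d\ge3$. The architecture is exact if and only if $V$ is a quadratic variance function. In that case $R_X=S/4$ up to a constant, and the error in (2) is $O(e^{-c/\delta})$. If $V$ is commuting, the same holds for $d\le2$.*

For ordinary gradient descent the list is explicit. In the table, $h_k=(X^\top X)_{kk}$.

| Activation | $v(\beta)$ | Constraint | Penalty $\frac\delta4h_kv(\beta_k)$ | $\kappa(u)$ |
|---|---|---|---|---|
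| $\theta$ | $1$ | none | constant | $u^2/2$ |
| $\theta^2$ | $4\beta$ | $\beta\ge0$ | Lasso | $e^{4u}/4$ |
| $\sinh^2\theta$ | $4\beta(1+\beta)$ | $\beta\ge0$ | elastic net | $-\frac14\log(1-e^{4u})$ |
| $\sin^2\theta$ | $4\beta(1-\beta)$ | $0\le\beta\le1$ | concave | $\frac14\log(1+e^{4u})$ |
| $e^\theta$ | $\beta^2$ | $\beta\ge0$ | ridge | $-\log(-u)$ |
| $\sinh\theta$ | $1+\beta^2$ | none | ridge | $-\log\cos u$ |

**Theorem 3.** *Let a Euclidean architecture satisfy Assumption 1, with $d\ge3$ and any number $D$ of parameters. It is exact if and only if, after an affine change of the predictor,*
$$V(\beta)=\operatorname{diag}\big(c_1v_1(\beta_1),\dots,c_dv_d(\beta_d)\big),$$
*where $c_k>0$ and each $v_k$ appears in the table.*

The constants $c_k$ only rescale the parameters. Among Euclidean architectures, the quadratic parametrisation is thus singled out by its implicit bias. Up to linear coordinates, it is the only exact one with an affine penalty.

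Two standard models are excluded. For $\theta^p$ with $p\ge3$, the kernel $p^2\beta^{2-2/p}$ is not quadratic. For $UU^\top$ the kernel does not commute. In both cases the proof shows that (2) fails at order $\delta^2$ for some data.

### 3.2 SDE convergence results

For exact architectures the equivalence is global. It needs neither small noise nor a design of full rank. We take the architecture on its whole natural domain.

**Assumption 2.** $V$ has degree at most two. There is a smooth convex function $\kappa$ on an open convex set $\mathcal U$, tending to $+\infty$ at every boundary point, with $\Omega=\nabla\kappa(\mathcal U)$ and $\nabla^2\kappa=V(\nabla\kappa)$.

The last column of the table verifies this for the diagonal networks. Write $\bar\beta(t)=\frac1t\int_0^t\beta(s)\,ds$. Call $b\in\overline\Omega$ a *KKT point* if $\langle\nabla F(b),b'-b\rangle\ge0$ for all $b'\in\overline\Omega$.

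**Theorem 4 (Global convergence).** *Let Assumptions 1 and 2 hold. Fix any $X$, $y$, $\delta>0$ and $\beta(0)\in\Omega$. Suppose that, for some $a\in\Omega$,*
$$\langle\nabla F(b),b-a\rangle\ge c\|b\|-C\qquad\text{for all }b\in\Omega.\tag{4}$$
*Then, almost surely:*

1. *The flow exists for all times and $\bar\beta$ is bounded.*
2. *$F(\bar\beta(t))$ converges, and some limit point of $\bar\beta$ is a KKT point.*
3. *If $F$ is convex, then $\bar\beta(t)$ approaches $\arg\min_{\overline\Omega}F$. Moreover $u(t)/t\to-\mu$, where $\mu$ is the common value of $\nabla F$ on that set.*

Condition (4) holds for the five nonlinear activations whenever $X$ has no zero column, and $F$ is convex if $\sin^2$ is not used. For $\theta^2$ and $\sinh^2\theta$, the last assertion gives $\beta_k(t)=e^{-4\mu_kt+o(t)}$ when $\mu_k>0$. So the iterate itself becomes sparse. The signed model $\theta_+^2-\theta_-^2$ is covered by the design $[X,-X]$.

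Changing the metric makes an exact low-rank program possible. Let $\Omega$ be the cone of positive definite $k\times k$ matrices with its affine-invariant metric. Then $V(M)A=MAM$, and Assumption 2 holds with $\kappa(u)=-\log\det(-u)$. For symmetric measurements $\mathcal A(M)=(\langle A_i,M\rangle)_i$, the objective is
$$F(M)=\frac12\|\mathcal A(M)-y\|^2+\frac\delta4\sum_i\operatorname{tr}(A_iMA_iM).$$
It need not be convex.

**Corollary 5 (Low-rank recovery).** *Let $y=\mathcal A(M^\star)$, where $M^\star\succeq0$ has rank $r\ge1$. Assume that $\frac45\|Z\|^2\le\|\mathcal A(Z)\|^2\le\frac65\|Z\|^2$ for all symmetric $Z$ of rank at most $74r$. Then, for every $\delta>0$ and $M(0)\succ0$, almost surely every limit point of $\bar M(t)$ is a KKT point, and*
$$\limsup_{t\to\infty}\|\bar M(t)-M^\star\|\le35\,\delta\sqrt r\,\operatorname{tr}M^\star.$$

The assumption holds with high probability for $n\ge Crk$ normalised Gaussian measurements (Candès and Plan, 2011). Stéphanovitch and Stromme treat Euclidean SGD on a finite slow-time horizon as the step size vanishes. Corollary 5 concerns a different optimiser, at fixed noise and infinite horizon.

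## 4 Dynamics description and proof sketch

**Why degree two is enough.** If $V$ is a quadratic variance function, then $\nabla F$ is affine and commutes with averages. Integrating (3) gives
$$\nabla F(\bar\beta(t))=\frac{u(0)-u(t)+\sqrt\delta\,X^\top B(t)}{t}.\tag{5}$$
Locally, $\mathcal L\nabla\psi=-\nabla F$ and Lemma 1 give $\nabla F(m)=\pi(\nabla F)=O(e^{-c/\delta})$. This proves sufficiency in Theorem 2.

**Resonances.** For necessity we expand $m$ in powers of $\delta$. The coefficients are rational functions of the eigenvalues $\lambda_i$ of $VX^\top X$. Exactness makes them vanish for positive $\lambda$, hence identically. We may therefore take residues at negative eigenvalues, which correspond to no dataset but isolate simple terms.

The residue along $2\lambda_1+\lambda_2=0$ is proportional to the bracket $T$. Taking a second residue in $\lambda_3$ shows that a noncommuting exact kernel must be a scalar function times a constant matrix. The resonance $\lambda_1+\lambda_2=0$ excludes that case. Finally, the residue at $\lambda_1=0$ of the third-order term forces degree two.

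**Euclidean geometry.** For a quadratic variance function, the metric $V^{-1}$ has parallel curvature. Nonzero curvature would then produce Jacobi fields of trigonometric or hyperbolic length. For a Euclidean architecture, geodesics are images of straight lines, and the squared lengths of these fields are rational functions of time. So the metric is flat, and this makes $V$ diagonal.

## 5 Conclusion

The exact equivalence between label noise and a penalised problem is rigid. Under ordinary gradient descent it extends from the Lasso to separable quadratic penalties with box constraints, and no further.

Our results concern the continuous model and penalties proportional to $\delta$. The necessity statement does not cover noncommuting kernels in dimension two. Nor does it cover architectures whose kernel depends on variables other than the predictor.

# Appendix

## A Proof of Lemma 1 and Theorem 2

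### A.1 Proof of Lemma 1

The diffusion is uniformly elliptic on $\mathcal B$, so $\mathbb E\tau<\infty$. Let $G=X^\top X$, $w=\beta-\hat\beta$ and $W=\exp(\epsilon\langle w,Gw\rangle/\delta)$. For a small fixed $\epsilon>0$, on $\mathcal B$,
$$\frac{\mathcal LW}{W}=-\frac{2\epsilon}\delta\langle Gw,VGw\rangle+\frac{2\epsilon^2}\delta\|XVGw\|^2+O(1)\le C-\frac{c\|w\|^2}\delta.$$
Hence $\mathcal LW\le C-W$, and Dynkin's formula gives
$$\mathbb EW(\beta(\tau))+\pi(W)\,\mathbb E\tau\le1+C\,\mathbb E\tau.$$
On the boundary of $\mathcal B$ we have $W\ge e^{c/\delta}$. This gives the bound on $\mathbb E\tau$, and also $\pi(W)\le C$, which implies the moment bounds. Dynkin's formula again gives $|\pi(\mathcal L\varphi)|\le2\sup_{\mathcal B}|\varphi|/\mathbb E\tau$. ∎

### A.2 The small noise expansion

An affine change $\beta=\beta^\circ+Az$ preserves (1), with $X$ replaced by $XA$ and $V$ by $A^{-1}VA^{-\top}$. Given a base point and a design, we may therefore assume that the base point is $0$, that $V(0)=I$, and that $G=\operatorname{diag}(\lambda)$. Conversely, once $V(0)=I$, every orthonormal frame $(e_i)$ and every $\lambda\in(0,\infty)^d$ arise from some design.

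Choose the labels so that $X^\top y=\frac\delta4\nabla S(0)$. Then $\hat\beta=O(\delta)$. Set $\tilde S=S-\langle\nabla S(0),z\rangle$ and $Y_i=\langle Ve_i,\nabla\rangle$. The generator is $\mathcal L=-\mathcal D+\delta\mathcal M$, where
$$\mathcal D=\sum_i\lambda_iz_iY_i,\qquad \mathcal M=\frac12\sum_i\lambda_iY_i^2-\frac14\sum_i\partial_i\tilde S\;Y_i.$$
Both operators are linear in $\lambda$, because $S=\sum_i\lambda_iV_{ii}$. With $p_{i|jk}=\partial_iV_{jk}(0)$, we have
$$\mathcal Dz_l=\lambda_lz_l+Q_l+O(\|z\|^3),\qquad Q_l=\sum_{i,j}p_{i|lj}\lambda_jz_iz_j.$$
The second-order part of $\mathcal M$ is $\frac12\operatorname{tr}(VGV\nabla^2)$. Its first-order coefficients at $0$ are $b_l/2$, where $b_l=\sum_i\lambda_ip_{i|li}$.

**Lemma 6.** *There are linear functionals $\pi_k$ such that, for every smooth $\varphi$ and every $K$,*
$$\pi(\varphi)=\sum_{k\le K}\delta^k\pi_k(\varphi)+O(\delta^{K+1/2}).$$
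*Here $\pi_0(\varphi)=\varphi(0)$. For $k\ge1$, $\pi_k$ vanishes on constants and on functions that are $O(\|z\|^{2k+1})$, and*
$$\pi_k(\mathcal D\varphi)=\pi_{k-1}(\mathcal M\varphi).\tag{6}$$

*Proof.* The case $K=0$ follows from Lemma 1. We have $\mathcal Dz^\alpha=\langle\alpha,\lambda\rangle z^\alpha+O(\|z\|^{|\alpha|+1})$. Solving degree by degree gives a polynomial $\chi$ with $\varphi=\varphi(0)+\mathcal D\chi+O(\|z\|^{2K+1})$. By Lemma 1,
$$\pi(\varphi)=\varphi(0)+\delta\pi(\mathcal M\chi)+O(\delta^{K+1/2}),$$
and the expansion follows by induction. The other claims follow by comparing it with $\pi(1)=1$ and Lemma 1. ∎

Equation (6) determines $\pi_k(z^\alpha)$ by downward induction on $|\alpha|$, dividing at each step by $\langle\alpha,\lambda\rangle$. So, in a fixed frame, these numbers are rational functions of $\lambda$.

For $k=1$ we find $\pi_1(z_iz_j)=\frac12\mathbf 1_{i=j}$ and $\lambda_l\pi_1(z_l)=b_l/2-\pi_1(Q_l)=0$. Thus
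$$\pi_1(\varphi)=\tfrac14\Delta\varphi(0).$$
For $|\alpha|=4$, equation (6) reads $\langle\alpha,\lambda\rangle\pi_2(z^\alpha)=\frac12\sum_i\lambda_i\pi_1(\partial_i^2z^\alpha)$. Its solution is given by the fourth moments of $\mathcal N(0,I/2)$, which do not depend on $\lambda$. So the only denominators in $\pi_2$ are the $\langle\alpha,\lambda\rangle$ with $1\le|\alpha|\le3$.

Assume from now on that the architecture is exact. We have $m=O(\delta^2)$ and $\nabla L(m)=Gm-\frac\delta4\nabla S(0)$, so (2) gives $\nabla R_X(0)=\frac14\nabla S(0)$. The base point is arbitrary, so $R_X-S/4$ is constant. Then (2) reads $Gm+O(\delta\|m\|)=o(\delta^3)$. Therefore
$$\pi_2(z_l)=\pi_3(z_l)=0\qquad\text{for all }l.\tag{7}$$
This holds at every base point and in every frame, as an identity of rational functions of $\lambda$.

### A.3 Exactness forces commutation

Let $d\ge3$ and suppose that $T\ne0$ at the base point.

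*Step 1. The first residue.* Apply (6) to $z_1^2z_2$. Using the Gaussian fourth moments,
$$\pi_2(2z_1z_2Q_1+z_1^2Q_2)=\tfrac12\lambda_1p_{2|11}+\tfrac12(\lambda_1+\lambda_2)p_{1|12}+\tfrac14b_2.$$
With $H=VGV$, we also have
$$\pi_1\big(\mathcal M(z_1^2z_2)\big)=\tfrac12\partial_2H_{11}(0)+\partial_1H_{12}(0)+\tfrac14b_2=\lambda_1p_{2|11}+(\lambda_1+\lambda_2)p_{1|12}+\tfrac14b_2.$$
Subtracting,
$$(2\lambda_1+\lambda_2)\,\pi_2(z_1^2z_2)=\tfrac12\lambda_1p_{2|11}+\tfrac12(\lambda_1+\lambda_2)p_{1|12}.$$
No other denominator of $\pi_2$ is proportional to $2\lambda_1+\lambda_2$. So we may define $\rho$ as the value of $(2\lambda_1+\lambda_2)\pi_2$ at $\lambda=(1,-2,\lambda_3,\dots,\lambda_d)$, for generic $\lambda_3,\dots,\lambda_d$.

Since $\pi_1\circ\mathcal M$ has no pole, $\rho\circ\mathcal D=0$. By (7), $\rho(z_l)=0$. Among monomials of degree at least three, $\rho$ can be nonzero only on $z_1^2z_2$, where it equals
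$$N=\tfrac12(p_{2|11}-p_{1|12})=\tfrac12\langle T(e_2,e_1),e_1\rangle.$$

*Step 2. Residues in $\lambda_3$.* From $\rho\circ\mathcal D=0$ we get
$$(\lambda_i+\lambda_j)\rho(z_iz_j)=-\rho(z_iQ_j+z_jQ_i).$$
The right side involves only $\lambda_1,\lambda_2$, and it vanishes if $i,j\ge3$. So the only quadratic moments that depend on $\lambda_3$ are
$$\rho(z_2z_3)=-\frac{Np_{1|13}}{\lambda_3-2},\qquad \rho(z_1z_3)=-\frac{N(p_{2|13}-2p_{1|23})}{\lambda_3+1}.$$
The identities $\rho(\mathcal Dz_l)=0$ and $\rho(z_l)=0$ show that $\rho(Q_l)$ has no pole in $\lambda_3$. At $\lambda_3=2$, the coefficient of $z_2z_3$ in $Q_l$ is $2T(e_2,e_3)_l$. At $\lambda_3=-1$, the coefficient of $z_1z_3$ is $-T(e_1,e_3)_l$. Hence, in every orthonormal frame,
$$N\,p_{1|13}\,T(e_2,e_3)=0,\qquad N\,(p_{2|13}-2p_{1|23})\,T(e_1,e_3)=0.\tag{8}$$

*Step 3. The kernel is conformal.* The factors in (8) are analytic on each of the two connected components of the set of frames. Since $d\ge3$, every orthonormal pair extends to a frame of either orientation. So the factors $T(e_i,e_3)$ do not vanish identically on a component.

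Neither does $N$. Otherwise the trilinear form $\langle T(w,u),v\rangle$ would be alternating. Its cyclic sum is zero because $p_{i|jk}=p_{i|kj}$, so it would vanish.

Thus $p_{1|13}=0$ and $p_{2|13}=2p_{1|23}$ in every frame. Exchanging $e_1$ and $e_2$ gives $p_{1|23}=0$. Permuting the frame, $p_{i|jk}=0$ whenever $j\ne k$. So $V'[w]$ is diagonal in every orthonormal basis, and is therefore a multiple of $V(0)$.

This argument applies at every point of the open set $\{T\ne0\}$. Consequently $V=v(z)I$ near $0$, with $v(0)=1$ and $\nabla v(0)\ne0$.

*Step 4. Conformal kernels are not exact.* Write $v_i$ and $v_{ij}$ for the derivatives of $v$ at $0$. Now $N=v_2/2$ and $\mathcal Dz^\alpha=\langle\alpha,\lambda\rangle vz^\alpha$. So $\rho(vz^\alpha)=0$ for every nonconstant monomial except $z_1^2z_2$, for which it equals $N$. Writing $z_2=v\cdot(z_2/v)$ and expanding $z_2/v$ gives
$$0=\rho(z_2)=\tfrac14v_2\,\partial_{11}(1/v)(0).$$
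This holds in every frame, so $\nabla^2(1/v)(0)=0$. That is, $v_{ij}=2v_iv_j$.

Let $\rho'$ be the value of $(\lambda_1+\lambda_2)\pi_2$ at a generic point $\lambda=(1,-1,\lambda_3,\dots,\lambda_d)$. By the list of denominators and (7), $\rho'$ vanishes on all monomials except $z_1z_2$. Equation (6) for $z_1z_2$ reads
$$(\lambda_1+\lambda_2)\pi_2(vz_1z_2)=\tfrac14(\lambda_1+\lambda_2)(v_1v_2+v_{12})-\tfrac14v_{12}\sum_i\lambda_i.$$
Hence $\rho'(z_1z_2)=-\frac14v_{12}(\lambda_3+\dots+\lambda_d)$. On the other hand,
$$0=\rho'(\mathcal Dz_2)=-v_1\,\rho'(z_1z_2).$$
So $v_1^2v_2=0$ in every frame, which contradicts $\nabla v(0)\neq0$. We conclude that $T\equiv0$.

### A.4 Exactness forces degree two

Now let $V$ be commuting and $d$ arbitrary. Take $u=\nabla\psi$ with $u(0)=0$. Then $Y_iu_j=\mathbf 1_{i=j}$ and $u=z+O(\|z\|^2)$. Applying (6) to $u_l$ gives $\lambda_l\pi_k(z_l)=-\frac14\pi_{k-1}(\partial_l\tilde S)$. By (7),
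$$\Delta\partial_lS(0)=0,\qquad \pi_2(\partial_l\tilde S)=0.\tag{9}$$
Applying (6) to $u_1^3$ and to $u_1^2$ gives
$$\pi_2(z_1u_1^2)=\pi_1(u_1),\qquad \lambda_1\pi_2(z_1u_1)=-\tfrac18\partial_{11}S(0).\tag{10}$$

Let $\lambda_1\to0$, with the other $\lambda_i$ fixed and positive. The first identity in (10) shows that $\pi_2(z_1^3)$ stays bounded. So does $\pi_2$ on every other monomial except $z_1^2$, by the list of denominators and (7). The second identity then gives $\lambda_1\pi_2(z_1^2)\to-\frac18\partial_{11}S(0)$. Multiplying the second equation of (9) by $\lambda_1$, we obtain
$$\partial_{11}S(0)\,\partial_{11l}S(0)=0\qquad\text{for }S=\sum_{i\ge2}\lambda_iV_{ii}.$$
By continuity in $\lambda$, this holds for $S=V_{22}$.

The base point and the frame are arbitrary. So, whenever $\langle x,e\rangle=0$, the function $(\partial_e^2\langle x,Vx\rangle)^2$ has zero gradient on $\Omega$. Hence $\partial_e^2\langle x,Vx\rangle$ is constant.

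Return to normalised coordinates and take $x=e_1$. By polarisation, $\partial_{ijl}V_{11}=0$ for all $i,j\ge2$ and all $l$. The first equation of (9) is linear in $\lambda$, so $\Delta\partial_lV_{11}(0)=0$. This gives $\partial_{11l}V_{11}(0)=0$ as well. All third derivatives of $\langle e_1,Ve_1\rangle$ thus vanish at $0$. Since $e_1$ and the base point are arbitrary, $V$ has degree at most two. Together with the sufficiency shown in Section 4, this proves Theorem 2. ∎

## B Proof of Theorem 3

The listed kernels are quadratic variance functions, so they are exact. Conversely, let $V$ be a quadratic variance function that comes from a Euclidean architecture.

*Step 1. Symmetries of $V''$.* Let $q(x,y;u,v)=\langle u,V''[x,y]v\rangle$, a constant tensor. Differentiating $\nabla^2\kappa=V(\nabla\kappa)$ twice gives a standard identity of Hessian geometry (Shima, 2007):
$$\nabla^4\kappa(u,v,a,b)=q(Va,Vb;u,v)+\big\langle\nabla^3\kappa(u,v,\cdot),V^{-1}\nabla^3\kappa(a,b,\cdot)\big\rangle.$$
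Hence, at every point of $\Omega$,
$$q(Va,Vb;u,v)=q(Vu,Vv;a,b).\tag{11}$$
Fix $w$ and define $Ex=V'(\beta)[x]w$. Commutation gives $V'[Vw]=EV=VE^\top$. Differentiate (11) in the direction $Vw$, then apply (11) to the right side. This yields
$$q(Ex,y;u,v)+q(x,Ey;u,v)=q(x,y;E^\top u,v)+q(x,y;u,E^\top v).\tag{12}$$

Normalise so that $V(0)=I$. Put $P_w=V'(0)[w]$, and define matrices $K(x,u)$ by $K(x,u)y=V''[x,y]u$. Then $E=P_w+K(\beta,w)$. Since $\beta$ ranges over an open set, (12) holds for each $P_w$ and each $K(x,w)$. It can be rewritten as
$$[E,K(x,u)]=K(Ex,u)-K(x,E^\top u).\tag{13}$$
Equation (11) at $0$, and the linear terms of $T\equiv0$, give
$$K(u,v)^\top=K(v,u),\qquad [P_u,P_v]=K(u,v)-K(v,u).\tag{14}$$

*Step 2. The curvature is parallel.* The Hessian metric $V^{-1}$ has Christoffel matrices $\Gamma_w=-\frac12V'[w]V^{-1}$, equal to $-\frac12P_w$ at $0$. The tensor $V''$ has constant components, and by (12) it is annihilated by $P_w$. So its covariant derivative vanishes at $0$, and thus everywhere, since the base point is arbitrary. The curvature at $0$ is
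$$\mathrm{Rm}(u,v)=\partial_u\Gamma_v-\partial_v\Gamma_u+[\Gamma_u,\Gamma_v]=-\tfrac14[P_u,P_v].$$
By (14), it is a contraction of $V''$ with the metric. Hence it is parallel.

*Step 3. The curvature vanishes.* Suppose it does not. Then, at some point $\beta=g(\theta)$, some Jacobi operator $\mathrm{Rm}(\cdot,v)v$ has a unit eigenvector $w$ with eigenvalue $\sigma\ne0$. Choose a function $\varphi$ with Riemannian gradient $v$ and zero Riemannian Hessian at $\beta$, and put $\Psi_t(b)=\exp_b(t\operatorname{grad}\varphi(b))$.

The Jacobi field $J(t)=D\Psi_t(\beta)w$ satisfies $J(0)=w$ and $J'(0)=0$. Since the curvature is parallel, its squared length is $\cos^2(\sqrt\sigma\,t)$, read as a hyperbolic cosine if $\sigma<0$.

By Assumption 1, $g$ is a Riemannian submersion. So geodesics with horizontal initial velocity project to geodesics (O'Neill, 1967). With $f=\varphi\circ g$, this gives $g(\theta'+t\nabla f(\theta'))=\Psi_t(g(\theta'))$ for $\theta'$ near $\theta$ and small $t$. Differentiating in $\theta'$ and using $V\circ g=Dg\,Dg^\top$, we get
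$$D\Psi_t^{-1}\,V(\Psi_t(\beta))\,D\Psi_t^{-\top}=Dg(\theta)\big(I+t\nabla^2f(\theta)\big)^{-2}Dg(\theta)^\top.$$
The squared length of $J(t)$ is the quadratic form of the inverse of this matrix, evaluated at $w$. It is therefore rational in $t$, a contradiction.

*Step 4. Diagonalisation.* The $P_w$ now commute, and by (14) every $K(u,v)$ is symmetric. Take $E=P_w$ or $E=K(x',w)$ in (13). The left side is skew and the right side is symmetric, so both vanish.

All these matrices are thus diagonal in one orthonormal basis. The tensor $p_{i|jk}$ is fully symmetric, and $q$ is symmetric in each of its two pairs of arguments. So their entries vanish unless all indices agree. Hence $V$ is diagonal, and $V_{kk}$ is a polynomial of degree at most two in $\beta_k$ alone. Sorting these polynomials by degree, leading sign and number of real roots gives the six rows of the table. ∎

## C Proof of Theorem 4 and Corollary 5

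### C.1 Proof of Theorem 4

Under Assumption 2, $\Omega$ is convex and $\nabla\kappa:\mathcal U\to\Omega$ is a diffeomorphism with inverse $\nabla\psi$ (Rockafellar, 1970, Theorem 26.5). For $a,b\in\Omega$, let
$$D(a,b)=\psi(a)-\psi(b)-\langle\nabla\psi(b),a-b\rangle.$$
As a function of $u=\nabla\psi(b)$, this equals $\psi(a)+\kappa(u)-\langle a,u\rangle$. Its sublevel sets are compact subsets of $\mathcal U$.

Let $\tau_\infty$ be the explosion time and fix $t_0\in(0,\tau_\infty)$. Constants below may depend on the sample path, but not on time.

*Step 1. Two inequalities.* By (3) and Itô's formula,
$$dD(a,\beta)=\Big(\frac\delta2S(\beta)-\langle\nabla F(\beta),\beta-a\rangle\Big)dt+dZ,\qquad dZ=\sqrt\delta\,\langle X(\beta-a),dB\rangle.$$
By Euler's identity, the degree-two part of $S$ cancels. So the drift is $-\|X(\beta-a)\|^2$ plus an affine function of $\beta$.

The positive local martingale $\exp(Z/\delta-\langle Z\rangle/2\delta^2)$ is almost surely bounded. Hence, for $t<\tau_\infty$,
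$$D(a,\beta(t))+\frac12\int_0^t\|X(\beta-a)\|^2ds\le C\big(1+t+t\|\bar\beta(t)\|\big).\tag{15}$$

The three-point identity for $D$ gives $\langle u(0)-u(t),\beta(t)-a\rangle\le D(a,\beta(0))$. Let $\Phi(t)=F(\bar\beta(t))$. Since $\bar\beta'=(\beta-\bar\beta)/t$, identity (5) gives, for every $a\in\Omega$,
$$\Phi'(t)\le\frac{D(a,\beta(0))+\sqrt\delta\,\|B(t)\|\,\|X(\beta(t)-a)\|}{t^2}-\frac{\langle\nabla F(\bar\beta),\bar\beta-a\rangle}t.\tag{16}$$

*Step 2. Boundedness.* Take $a$ as in (4), and let $H(t)=1+\sup_{[t_0,t]}\|\bar\beta\|$. For $s\ge t_0$ we have $\|B(s)\|\le Cs^{2/3}$. By (15) and Cauchy–Schwarz, $\int_0^s\|X(\beta-a)\|\le Cs\sqrt{H(s)}$. Integrating by parts, the first term of (16) has integral at most $C\sqrt{H(t)}$ over $[t_0,t]$.

By (4), the last term of (16), with its sign, is nonpositive when $\bar\beta$ lies outside a large ball containing $\bar\beta(t_0)$. Integrating from the last visit to this ball gives $\Phi(t)\le C\sqrt{H(t)}$.

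Integrating (4) along rays from $a$ gives $F(b)\ge c\|b\|-C$. So $H\le C\sqrt H$, and $\bar\beta$ is bounded. If $\tau_\infty$ were finite, (15) would confine $u$ to a compact subset of $\mathcal U$. Hence $\tau_\infty=\infty$.

*Step 3. Convergence.* Take a closed ball whose interior contains the closure of the path of $\bar\beta$, and let $\mathcal K$ be its intersection with $\overline\Omega$. For $b\in\mathcal K$, define
$$\operatorname{gap}(b)=\max_{b'\in\mathcal K}\langle\nabla F(b),b-b'\rangle\ge0.$$
Let $b'$ attain the maximum for $b=\bar\beta(t)$, and put $a=(1-\eta)b'+\eta\beta(0)$ with $\eta\in(0,1]$.

The segment from $\beta(0)$ to $a$ stays at distance at least $c\eta$ from the complement of $\Omega$, and hence from the zeros of the polynomial $\det V$. By Łojasiewicz's inequality, $\det V\ge c\eta^\ell$ on this segment, for some fixed $\ell>0$. Since $\nabla^2\psi=V^{-1}$, we get $D(a,\beta(0))\le C\eta^{-\ell}$.

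Take $\eta=t^{-1/(\ell+1)}$ in (16). For $t\ge1$,
$$\Phi'(t)\le Ct^{-1-1/(\ell+1)}+Ct^{-4/3}\big(1+\|X\beta(t)\|\big)-\frac{\operatorname{gap}(\bar\beta(t))}t.$$
The first two terms are integrable by Step 2, and $\Phi$ is bounded. So $\Phi$ converges, and
$$\int_1^\infty\operatorname{gap}(\bar\beta(t))\,\frac{dt}t<\infty.\tag{17}$$
Some limit point therefore has zero gap. It lies in the interior of the ball, so it is a KKT point.

If $F$ is convex, this point is a minimiser. All other limit points have the same value, so they are minimisers too. The gradient of a convex quadratic is constant on its set of minimisers over a convex set, and (5) then gives $u(t)/t\to-\mu$. ∎

### C.2 Proof of Corollary 5

For $M\succeq0$ let $W=\sum_iA_iMA_i$, so that $\nabla S(M)=2W$. Write $M=\sum_j\sigma_jv_jv_j^\top$ with orthonormal $v_j$. For a unit vector $w$,
$$\langle w,Ww\rangle=\sum_j\sigma_j\big\|\mathcal A\big(\tfrac12(wv_j^\top+v_jw^\top)\big)\big\|^2.$$
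The matrices inside $\mathcal A$ have rank at most two and squared norm in $[\frac12,1]$. Therefore
$$\tfrac25(\operatorname{tr}M)I\preceq W\preceq\tfrac65(\operatorname{tr}M)I.\tag{18}$$
In particular $S(M)\ge\frac25(\operatorname{tr}M)^2$, so (4) holds and Theorem 4 applies.

*Limit points are KKT points.* Here $u=-M^{-1}$, so (5) shows that $\nabla F\succeq0$ at every limit point. Next, consider
$$e(t)=\langle\nabla F(\bar M(t)),\bar M(t)\rangle=2\Phi(t)+\langle y,\mathcal A(\bar M(t))-y\rangle.$$
Since $0\in\mathcal K$, we have $e(t)\le\operatorname{gap}(\bar M(t))$. By (15), $\|\mathcal A(\bar M(s)-\bar M(t))\|\le C\sqrt h$ whenever $1\le t\le s\le(1+h)t$ and $h\le1$.

Suppose that $\limsup e>0$. As $\Phi$ converges, $e$ would then exceed a positive constant on infinitely many disjoint intervals $[t,(1+h)t]$, for a fixed small $h$. This contradicts (17). So every limit point $M$ satisfies $\langle\nabla F(M),M\rangle\le0$, and is a KKT point.

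*KKT points are close to $M^\star$.* We follow the cone argument of Recht et al. (2010). Let $M$ be a KKT point and put $Z=M-M^\star$. Then
$$\|\mathcal A(Z)\|^2+\tfrac\delta2\langle W,Z\rangle\le0.\tag{19}$$
This excludes $M=0$ and, with (18), gives $\operatorname{tr}M\le3\operatorname{tr}M^\star$.

Let $\Pi$ be the projector onto $\ker M^\star$. Put $Z_\perp=\Pi M\Pi\succeq0$ and $Z_0=Z-Z_\perp$, which has rank at most $2r$. By (18) and (19),
$$\|Z_\perp\|_*\le3\sqrt{2r}\,\|Z_0\|,\qquad \|\mathcal A(Z)\|^2\le\tfrac95\,\delta\sqrt{2r}\,\|Z_0\|\operatorname{tr}M^\star.$$
Split $Z_\perp=Z_1+Z_2+\cdots$ into spectral blocks of $72r$ eigenvalues, in decreasing order, and set $s=\|Z_0+Z_1\|\ge\|Z_0\|$. Then
$$\sum_{j\ge2}\|Z_j\|\le\frac{\|Z_\perp\|_*}{\sqrt{72r}}\le\frac s2.$$
Hence $\|Z\|\le\frac32s$ and $\|\mathcal A(Z)\|\ge\big(\sqrt{4/5}-\frac12\sqrt{6/5}\big)s\ge s/3$. Combining these bounds,
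$$\|Z\|\le\tfrac32\cdot9\cdot\tfrac95\sqrt2\;\delta\sqrt r\operatorname{tr}M^\star\le35\,\delta\sqrt r\operatorname{tr}M^\star.\qquad∎$$
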